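\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bvt}{{\boldsymbol\vartheta}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bxi}{{\boldsymbol\xi}}
\newcommand{\bPsi}{{\boldsymbol\Psi}}
\newcommand{\oA}{\overline A}
\newcommand{\ob}{\overline{\mathbf b}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
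\newcommand{\EW}[1]{\widehat{\boldsymbol\theta}{}^{EW}_{#1}}
\newcommand{\FS}[1]{\widehat{\boldsymbol\theta}{}^{FS}_{#1}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}\quad}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{As}[Th]{Assumption}

\title{Score-based Change Point Detection:\\ a Short Analysis via Ridge Estimates and Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markovich and Puchkin detect a change in distribution by comparing the cumulative losses of two online forecasters. Their main result bounds the difference with high probability before and after the change. We give a short proof. Before the change, regret analysis is unnecessary, and we obtain the original bound with fewer terms and without its condition on the size of the learning rates. After the change, the required mixability property follows from $\cosh x\le e^{x^2/2}$. The post-change bound is false as originally printed. We give counterexamples and prove a corrected version whose leading constant is arbitrarily close to the best possible one.
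\end{abstract}

\section{Introduction}

Let independent random vectors $\bX_1,\dots,\bX_T$ arrive one at a time, the first $\tau^*<T$ of them with a density $\mathsf p$ and the rest with a density $\mathsf q\ne\mathsf p$. The observer knows none of $\tau^*$, $\mathsf p$, $\mathsf q$ and wants to raise an alarm soon after $\tau^*$, but not before. Classical procedures for known densities are due to \citet{page54} and \citet{shiryaev63}. More recently, \citet{cao18} estimated the post-change parameter by online mirror descent, and \citet{wu23} replaced the likelihood with the score matching loss of \citet{hyvarinen05}. \citet{mp24}, cited below as MP, combine online learning with score matching. They run exponential weighting and a continuous version of the fixed share forecaster \citep{herbster98} on the same losses, and monitor the difference $\widehat S_t$ of the cumulative losses. Their Theorem~3.3 says that $\widehat S_t$ stays small up to time $\tau^*$, and their Theorem~3.4 says that it grows afterwards.

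The only proof we know is the original one, which uses more than twenty auxiliary statements. It derives mixability from a Gaussian integral and several matrix lemmas, proves a regret bound for each forecaster, and unrolls a recursion for the fixed share weights. It then combines variance and Orlicz norm estimates with the martingale inequality of \citet{kroshnin24}.

Three observations remove most of this work. First, before the change exponential weighting is a ridge estimate computed from i.i.d.\ data. Its error can be bounded directly, so the pre-change theorem needs no regret bound and no mixability. Second, mixability has nothing to do with the particular form of the Gaussian posterior. It holds for every symmetric law, by a two-point inequality which also handles mixtures. Thus neither the posterior covariances nor the fixed share weights have to be computed. Third, a difference of two values of a quadratic function is given by its gradient at the midpoint. Hence one exponential moment bound for the gradient controls both the ridge estimate and the excess losses.

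Several ingredients are borrowed. From MP we keep the comparison of both forecasters with the population minimizers, the a priori bound on the forecasts, the treatment of fixed share one mixture component at a time, and the variance scale $B\log B$, where $B$ is the tail parameter in Assumption~\ref{as}. The telescoping potential is that of \citet{vovk99,vovk01}. Fixed share is described as a mixture of restarted forecasters by \citet{adamskiy16} and, for a Gaussian prior, by \citet{zhang25}. The latter paper bounds dynamic regret under a mixability or exp-concavity assumption and does not study $\widehat S_t$. Comparing a ridge estimate with its population version follows \citet{smale07}. The use of $\cosh x\le e^{x^2/2}$ for symmetric variables is familiar from self-normalized martingales \citep{delapena99}. Absorbing the variance of an excess loss into its mean is standard \citep{kakade08,erven15}.

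\runin{Contribution.} Our argument consists of one regret bound and three lemmas, all proved here. Beyond elementary facts, it uses only Ville's inequality and the size of a net of the sphere.
\begin{itemize}
\item We prove the pre-change theorem of MP as stated, with a smaller bound and one hypothesis fewer (Theorem~\ref{th:pre}).
\item We prove their post-change theorem in corrected form (Theorem~\ref{th:post}). Its leading coefficient is any number below $1/2$, where the original argument gives $1/4$. The printed coefficient $1$ is impossible, and the printed condition on the learning rates is insufficient.
\item We obtain their switching regret bound in a few lines (Theorem~\ref{th:regret}).
\end{itemize}

\runin{Paper structure.} Section~\ref{sec:online} defines the forecasters and states the regret bound. Section~\ref{sec:main} states the two main theorems and compares them with the originals. The proofs are in Appendices~\ref{app:regret} and~\ref{app:main}. Appendix~\ref{app:examples} contains the counterexamples and is not used in the proofs.

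\runin{Notation.} Vectors are set in bold, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\bv\|_A^2=\bv^\top A\bv$. We write $L_{s:t}=\sum_{j=s}^t\ell_j$ for the loss on rounds $s,\dots,t$; empty sums are zero. The Orlicz norm of a random variable is $\|Y\|_{\psi_1}=\inf\{c>0:\E e^{|Y|/c}\le2\}$.

\section{Forecasters for Quadratic Loss}
\label{sec:online}

In this section the losses
\[
 \ell_t(\bth)=\tfrac12\bth^\top A_t\bth-\bb_t^\top\bth,\qquad \bth\in\R^d,\quad A_t\succeq0,
\]
are arbitrary. We fix learning rates $\eta_1\ge\dots\ge\eta_T>0$, a number $\alpha\in[0,1]$, and the prior $\pi=\cN(\mathbf 0,\lambda^{-1}I_d)$ with $\lambda>0$.

\subsection{Exponential Weighting}

Completing the square shows that the probability measure proportional to $e^{-\eta L_{s:t}}\pi$ is Gaussian with mean
\begin{equation}
 \label{eq:ridge}
 \widehat\bth_{s:t}(\eta)=\Big(\sum_{j=s}^tA_j+\frac\lambda\eta I_d\Big)^{-1}\sum_{j=s}^t\bb_j,
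\end{equation}
and that
\begin{equation}
 \label{eq:Z}
 -\log\int e^{-\eta L_{s:t}}\,\dd\pi
 =\min_{\bth}\Big\{\eta L_{s:t}(\bth)+\frac\lambda2\|\bth\|^2\Big\}
 +\frac12\log\det\Big(I_d+\frac\eta\lambda\sum_{j=s}^tA_j\Big).
\end{equation}
Exponential weighting predicts $\EW{t}=\widehat\bth_{1:t-1}(\eta_t)$. Its cumulative loss is $\widehat L^{EW}_{1:t}=\sum_{j\le t}\ell_j(\EW{j})$.

\subsection{Fixed Share}

Let $\rho$ be the law of the following sequence $\bvt_1,\dots,\bvt_T$. The first round is a \emph{restart}, and each later round is a restart with probability $\alpha$, independently. At a restart $\bvt_t$ is drawn afresh from $\pi$; otherwise $\bvt_t=\bvt_{t-1}$. Let $\nu_t$ be the law of $\bvt_t$ after $\rho$ is reweighted by $\exp\{-\eta_t\sum_{j<t}\ell_j(\bvt_j)\}$ and normalized. The fixed share forecast $\FS{t}$ of MP is the mean of $\nu_t$, and $\widehat L^{FS}_{1:t}=\sum_{j\le t}\ell_j(\FS{j})$.

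Given the restart times, the values on different blocks are independent and the weight factorizes over the blocks. So, if $s$ is the last restart not exceeding $t$, the reweighted conditional law of $\bvt_t$ is proportional to $e^{-\eta_tL_{s:t-1}}\pi$. Consequently,
\begin{equation}
 \label{eq:mixture}
 \nu_t\text{ is a mixture of Gaussian laws with means }\widehat\bth_{s:t-1}(\eta_t),\quad 1\le s\le t.
\end{equation}

\begin{Th}
\label{th:regret}
Suppose that $\bb_j=A_j^{1/2}\by_j$ for some vectors $\by_j$ and that
\begin{equation}
 \label{eq:pathwise}
 \eta_j\big\|A_j^{1/2}\widehat\bth_{s:j-1}(\eta_j)-\by_j\big\|^2\le1\qquad\text{for all }1\le s\le j\le t.
\end{equation}
Then, for any partition of $\{1,\dots,t\}$ into intervals $J_1,\dots,J_m$ and any $\bu_1,\dots,\bu_m\in\R^d$,
\begin{align*}
 \widehat L^{FS}_{1:t}-\sum_{i=1}^m\sum_{j\in J_i}\ell_j(\bu_i)
 &\le\frac1{\eta_t}\log\frac1{\alpha^{m-1}(1-\alpha)^{t-m}}\\
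 &\quad+\frac1{2\eta_t}\sum_{i=1}^m\bigg[\lambda\|\bu_i\|^2+\log\det\Big(I_d+\frac{\eta_t}\lambda\sum_{j\in J_i}A_j\Big)\bigg].
\end{align*}
\end{Th}

The proof is in Appendix~\ref{app:regret}. This is the bound of MP's Theorem~D.4. Their hypothesis, imposed on every round including the first, bounds the squared norm of each of the two terms in \eqref{eq:pathwise} by $1/(4\eta_j)$, and so implies ours.

\section{Bounds on the Test Statistic}
\label{sec:main}

Fix $\gamma>0$ and a twice differentiable map $\bPsi$ from the sample space to $\R^d$. The regularized score matching loss for the model $\mathsf p_\bth\propto e^{\bth^\top\bPsi}$ is $\ell_t$ with
\[
 A_t=\nabla\bPsi(\bX_t)\nabla\bPsi(\bX_t)^\top+\gamma I_d,\qquad \bb_t=-\Delta\bPsi(\bX_t).
\]
Thus $A_t\succeq\gamma I_d$, and the pairs $(A_t,\bb_t)$ are independent, with one common law on each side of $\tau^*$. The test statistic is $\widehat S_t=\widehat L^{EW}_{1:t}-\widehat L^{FS}_{1:t}$. Put $\oA_t=\E A_t$, $\ob_t=\E\bb_t$ and $\bth_t^\star=\oA_t^{-1}\ob_t$. We use the same tail assumption as MP.

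\begin{As}
\label{as}
There is $B>0$ such that $\|\bu^\top A_t\bu\|_{\psi_1}\le B$ and $\|\bu^\top\bb_t\|_{\psi_1}\le B$ for all $t$ and all $\bu$ with $\|\bu\|_{\oA_t}=1$.
\end{As}

For a horizon $N\in\{\tau^*,T\}$ and $\delta\in(0,1/7)$, define
\[
 a=\max_{t\le N}\|\oA_t\|,\qquad D=d\log6+2\log N+\log\frac3\delta,\qquad
 R=\frac{4BDa}\gamma,\qquad M=2B\log(2B).
\]
Jensen's inequality gives $\E|Y|\le\|Y\|_{\psi_1}\log2$ for every $Y$. Applying this to the two variables in Assumption~\ref{as}, and using $a\ge\gamma$ and $D\ge2$, we get
\begin{equation}
 \label{eq:basic}
 B\ge1/\log2,\qquad \|\bth_t^\star\|_{\oA_t}\le B,\qquad M\ge2B,\qquad R\ge8B.
\end{equation}

\begin{Th}[before the change]
\label{th:pre}
Let Assumption~\ref{as} hold and take $N=\tau^*$. For any $\alpha$ and any non-increasing positive learning rates, with probability at least $1-5\delta$,
\[
 \widehat S_t\le\frac{\lambda R^2}{2\|\oA_1\|\eta_t}+5MR^2\log(\tau^*/\delta)\qquad\text{for all }1\le t\le\tau^*.
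\]
\end{Th}

Theorem~3.3 of MP asserts, with probability $1-7\delta$ and under an upper bound on $\eta_{\tau^*}$, that
\[
 \widehat S_t\le\frac{\lambda R^2}{2\|\oA_1\|\eta_t}+\frac d{2\eta_t}\log\Big(1+\frac{\gamma BR\eta_t\tau^*}\lambda\Big)+C\log(\tau^*/\delta)\qquad\text{for all }1\le t\le\tau^*,
\]
where
\[
 C=4B\big(3eR^2\log(8B)+4B\big)+12BR(1+R)\bigg(1\vee\log\frac{e(1+R)\sqrt{2B}}{\sqrt{3eR^2\log(8B)+4B}}\bigg).
\]
Their radius is $R\vee\|\bth_1^\star\|_{\oA_1}$, which equals $R$ by \eqref{eq:basic}. Since $C\ge6eMR^2\ge16MR^2$, Theorem~\ref{th:pre} contains their statement.

The growth of the statistic after the change is measured by
\begin{align*}
 Q_t&=\sum_{j=\tau^*+1}^t\big\|\EW{j}-\bth_j^\star\big\|_{\oA_j}^2\\
 &=\sum_{j=\tau^*+1}^t\Big(\E_{\bX_j}\big\|\nabla\log\mathsf p_{\EW{j}}(\bX_j)-\nabla\log\mathsf p_{\bth_j^\star}(\bX_j)\big\|^2+\gamma\big\|\EW{j}-\bth_j^\star\big\|^2\Big).
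\end{align*}

\begin{Th}[after the change]
\label{th:post}
Let Assumption~\ref{as} hold, take $N=T$ and $\alpha=1/T$, and suppose that
\begin{equation}
 \label{eq:rate}
 2BDR^2\le1/\eta_1.
\end{equation}
For any $\eps\in(0,1]$, with probability at least $1-3\delta$, for all $\tau^*<t\le T$,
\begin{align}
 \label{eq:post}
 \widehat S_t&\ge\frac{1-\eps}2\,Q_t-\frac{1+\log T}{\eta_t}-\frac{\lambda R^2}{4a\eta_t}-\frac{3MR^2}{2\eps}\log\frac1\delta\\
 &\quad-\frac d{2\eta_t}\log\Big(1+\frac{\gamma R\eta_t\tau^*}\lambda\Big)-\frac d{2\eta_t}\log\Big(1+\frac{\gamma R\eta_t(t-\tau^*)}\lambda\Big).\notag
\end{align}
\end{Th}

Theorem~3.4 of MP has confidence $1-8\delta$. It subtracts $(1+\log T)/\eta_t$, the term $\lambda R^2(\|\oA_1\|^{-1}+\|\oA_T\|^{-1})/(2\eta_t)$, the term $C\log(T/\delta)$, and the last two terms of \eqref{eq:post} with $BR$ for $R$ and $T-\tau^*$ for $t-\tau^*$. For $\eps=1/10$, each term subtracted in \eqref{eq:post} is at most its counterpart, and $Q_t$ has coefficient $9/20$. The printed statement itself cannot be proved, and we depart from it in three ways.

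\begin{enumerate}
\item \emph{The coefficient.} It is printed as $1$. Two factors $1/2$ are dropped in Step~2 of MP's Appendix~C.3, so their argument gives $1/4$. Appendix~\ref{app:coefficient} rules out every coefficient above $1/2$.

\item \emph{Misprints.} The printed hypotheses have $\sqrt a$ for $a$ in the radius and $\log\tau^*$ for $\log T$, and they bound only $\eta_{\tau^*}$. Step~1 of MP's proof works with $a$, with $\log T$ and with all the $\eta_t$. We follow the proof.

\item \emph{The learning rates.} The printed condition is
\begin{equation}
 \label{eq:printed}
 4RB(1\vee4\gamma^2R)\big(d\log6+\log\tau^*+\log(3/\delta)\big)\le1/\eta_{\tau^*}.
\end{equation}
With the misprints corrected, it implies \eqref{eq:rate} when $\gamma\ge1/2$. For small $\gamma$ it is insufficient even with the coefficient $0$, as Appendix~\ref{app:rate} shows. We use \eqref{eq:rate} only to verify \eqref{eq:pathwise}, which the original proof also needs. For arbitrary non-increasing rates, our proof gives \eqref{eq:post} with probability at least $\p\{\eqref{eq:pathwise}\text{ holds with }t=T\}-3\delta$.
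\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Adamskiy et~al.(2016)]{adamskiy16}
D.~Adamskiy, W.~M. Koolen, A.~Chernov, and V.~Vovk. A closer look at adaptive regret. \emph{Journal of Machine Learning Research}, 17(23):1--21, 2016.

\bibitem[Cao et~al.(2018)]{cao18}
Y.~Cao, L.~Xie, Y.~Xie, and H.~Xu. Sequential change-point detection via online convex optimization. \emph{Entropy}, 20(2):108, 2018.

\bibitem[de~la Pe\~na(1999)]{delapena99}
V.~H. de~la Pe\~na. A general class of exponential inequalities for martingales and ratios. \emph{Annals of Probability}, 27(1):537--564, 1999.

\bibitem[van Erven et~al.(2015)]{erven15}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson. Fast rates in statistical and online learning. \emph{Journal of Machine Learning Research}, 16:1793--1861, 2015.

\bibitem[Herbster and Warmuth(1998)]{herbster98}
M.~Herbster and M.~K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32(2):151--178, 1998.

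\bibitem[Hyv\"arinen(2005)]{hyvarinen05}
A.~Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6:695--709, 2005.

\bibitem[Kakade and Tewari(2008)]{kakade08}
S.~M. Kakade and A.~Tewari. On the generalization ability of online strongly convex programming algorithms. In \emph{Advances in Neural Information Processing Systems 21}, 2008.

\bibitem[Kroshnin and Suvorikova(2024)]{kroshnin24}
A.~Kroshnin and A.~Suvorikova. Bernstein-type and Bennett-type inequalities for unbounded matrix martingales. arXiv:2411.07878, 2024.

\bibitem[Markovich and Puchkin(2024)]{mp24}
A.~Markovich and N.~Puchkin. Score-based change point detection via tracking the best of infinitely many experts. arXiv:2408.14073, 2024. Statement numbers refer to the revised version.

\bibitem[Page(1954)]{page54}
E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41:100--115, 1954.

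\bibitem[Shiryaev(1963)]{shiryaev63}
A.~N. Shiryaev. On optimum methods in quickest detection problems. \emph{Theory of Probability and Its Applications}, 8(1):22--46, 1963.

\bibitem[Smale and Zhou(2007)]{smale07}
S.~Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constructive Approximation}, 26(2):153--172, 2007.

\bibitem[Vershynin(2018)]{vershynin18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Ville(1939)]{ville39}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Vovk(1999)]{vovk99}
V.~Vovk. Derandomizing stochastic prediction strategies. \emph{Machine Learning}, 35(3):247--282, 1999.

\bibitem[Vovk(2001)]{vovk01}
V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69(2):213--248, 2001.

\bibitem[Wu et~al.(2023)]{wu23}
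S.~Wu, E.~Diao, T.~Banerjee, J.~Ding, and V.~Tarokh. Quickest change detection for unnormalized statistical models. arXiv:2302.00250, 2023.

\bibitem[Zhang et~al.(2025)]{zhang25}
Y.-J. Zhang, P.~Zhao, and M.~Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. In \emph{International Conference on Machine Learning}, 2025. arXiv:2506.10616.

\end{thebibliography}

\appendix

\section{Proof of the Regret Bound from Section~\ref{sec:online}}
\label{app:regret}

\runin{Step 1: a two-point inequality.}
Fix $j\le t$. Let $f=e^{-\eta_j\ell_j}$ and let $\cK$ be the convex set $\{\bmu:\eta_j\|A_j^{1/2}\bmu-\by_j\|^2\le1\}$. For $\bmu\in\cK$ and any $\bh\in\R^d$, put $\bz=\sqrt{\eta_j}(A_j^{1/2}\bmu-\by_j)$ and $\bw=\sqrt{\eta_j}A_j^{1/2}\bh$. Since $\|\bz\|\le1$ and $\cosh x\le e^{x^2/2}$,
\[
 \frac{f(\bmu+\bh)+f(\bmu-\bh)}2=f(\bmu)\,e^{-\|\bw\|^2/2}\cosh(\bz^\top\bw)\le f(\bmu).
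\]
This has two consequences. The integral of $f$ against any law symmetric about $\bmu\in\cK$ is at most $f(\bmu)$. Also, the continuous function $f$ is midpoint concave, hence concave, on $\cK$. By \eqref{eq:mixture} and \eqref{eq:pathwise}, $\nu_j$ is a mixture, with some weights $p_s$, of laws symmetric about points $\bmu_s\in\cK$. Therefore
\begin{equation}
 \label{eq:mixability}
 \int f\,\dd\nu_j\le\sum_sp_sf(\bmu_s)\le f\Big(\sum_sp_s\bmu_s\Big)=f(\FS{j}).
\end{equation}

\runin{Step 2: telescoping.}
Let $G_j(\eta)=-\eta^{-1}\log\E_\rho\exp\{-\eta\sum_{i\le j}\ell_i(\bvt_i)\}$. Then $G_0=0$, and $G_j$ is non-increasing in $\eta$ by Jensen's inequality. Taking logarithms in \eqref{eq:mixability} gives, with $\eta_0=\eta_1$,
\[
 \ell_j(\FS{j})\le G_j(\eta_j)-G_{j-1}(\eta_j)\le G_j(\eta_j)-G_{j-1}(\eta_{j-1}).
\]
Hence $\widehat L^{FS}_{1:t}\le G_t(\eta_t)$. Restrict the expectation defining $G_t$ to the event that the restarts up to time $t$ are exactly the left endpoints of $J_1,\dots,J_m$. This yields
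\[
 e^{-\eta_tG_t(\eta_t)}\ge\alpha^{m-1}(1-\alpha)^{t-m}\prod_{i=1}^m\int\exp\Big\{-\eta_t\sum_{j\in J_i}\ell_j\Big\}\,\dd\pi.
\]
Apply \eqref{eq:Z} to the $i$-th factor and bound the minimum by the value at $\bu_i$. \qed

\section{Proofs of the Results from Section~\ref{sec:main}}
\label{app:main}

\subsection{Preliminaries}

The unit sphere of $\R^d$ has a subset $\cU$ of at most $5^d$ points such that every unit vector is within distance $1/2$ of $\cU$ \citep[Corollary~4.2.13]{vershynin18}. Approximating a maximizing unit vector by a point of $\cU$ gives, for any vector $\bv$ and any $A\succeq0$,
\begin{equation}
 \label{eq:net}
 \|\bv\|\le2\max_{\bu\in\cU}\bu^\top\bv,\qquad \|A^{1/2}\|\le2\max_{\bu\in\cU}\|A^{1/2}\bu\|.
\end{equation}
Our union bounds use $N|\cU|e^{-D}\le\delta/3$.

Let $\cB=\{\bth:\sqrt a\,\|\bth\|\le R/2\}$. For $t\le N$, every $\bth\in\cB$ has $\|\bth\|_{\oA_t}\le R/2$. Moreover, $\bth_t^\star\in\cB$, because $\sqrt a\,\|\bth_t^\star\|\le B\sqrt{a/\gamma}\le R/2$ by \eqref{eq:basic}. Write
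\[
 L_t^\star=\sum_{j\le t}\ell_j(\bth_j^\star),\qquad \bxi_t(\bv)=(A_t\bv-\bb_t)-(\oA_t\bv-\ob_t)
\]
for the loss of the population minimizers and the centered gradient. The following three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{Lem}
\label{lem:ball}
There is an event $\cE$ of probability at least $1-2\delta$ on which, for all $1\le s\le t\le N$, we have $\|A_t\|\le4BDa=\gamma R$ and $\|\bb_t\|\le2BD\sqrt a$, and the vectors $\widehat\bth_{s:t-1}(\eta_t)$, $\EW{t}$, $\FS{t}$ lie in $\cB$.
\end{Lem}

\begin{Lem}
\label{lem:mgf}
If $r\ge B$, $\|\bv\|_{\oA_t}\le r$ and $2Mr\|\bu\|_{\oA_t}\le1$, then $\log\E e^{\bu^\top\bxi_t(\bv)}\le3Mr^2\|\bu\|_{\oA_t}^2$.
\end{Lem}

\begin{Lem}
\label{lem:excess}
Let $\bth_j$ be the forecasts of either algorithm and put $H_t=\sum_{j\le t}\|\bth_j-\bth_j^\star\|_{\oA_j}^2$. Fix $\sigma\in\{-1,1\}$ and $\eps\in(0,1]$. On $\cE$, outside an event of probability at most $\delta$,
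\[
 \sigma\Big(\sum_{j\le t}\ell_j(\bth_j)-L_t^\star-\frac12H_t\Big)\le\frac\eps2H_t+\frac{3MR^2}{2\eps}\log\frac1\delta\qquad\text{for all }t\le N.
\]
\end{Lem}

We write $H_t^{EW}$ and $H_t^{FS}$ for the two versions of $H_t$.

\subsection{Proof of Theorem~\ref{th:pre}}

Before the change we may drop the index from $\oA$, $\ob$ and $\bth^\star$. For $1\le n<\tau^*$, put $\lambda_n=\lambda/\eta_{n+1}$ and compare $\EW{n+1}$ with its population version
\[
 \bv_n=(n\oA+\lambda_nI_d)^{-1}n\ob.
\]
In an orthonormal eigenbasis of $\oA$, with eigenvalues $a_i$, the coordinates of $\bv_n$ are $\theta_i^\star na_i/(na_i+\lambda_n)$, where $\theta_i^\star$ are those of $\bth^\star$. In particular, $\|\bv_n\|_{\oA}\le\|\bth^\star\|_{\oA}\le B$.

\runin{Step 1: bias.}
Since $\lambda_n\le\lambda/\eta_t$ for $n<t$, and $\bth^\star\in\cB$,
\[
 \sum_{n=1}^{t-1}\|\bv_n-\bth^\star\|_{\oA}^2
 \le\sum_{i=1}^d(\theta_i^\star)^2\int_0^\infty\frac{a_i\,\dd x}{(1+a_i\eta_tx/\lambda)^2}
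 =\frac{\lambda\|\bth^\star\|^2}{\eta_t}\le\frac{\lambda R^2}{4a\eta_t}.
\]

\runin{Step 2: fluctuation.}
We claim that on $\cE$, outside an event of probability at most $\delta$,
\begin{equation}
 \label{eq:fluctuation}
 \|\EW{n+1}-\bv_n\|_{\oA}\le R\sqrt{M/n}\qquad\text{for all }1\le n<\tau^*.
\end{equation}
For $n<M$ the left side is at most $R/2+B\le R$, so let $n\ge M$. For $\bu\in\cU$, Lemma~\ref{lem:mgf} applies with $r=B$ to $\bu'=\bu/(2B\sqrt{aMn})$. By independence,
\[
 \E\exp\Big\{\bu'^\top\sum_{j\le n}\bxi_j(\bv_n)\Big\}\le e^{3/4}.
\]
By Markov's inequality, the exponent exceeds $D$ for some $n$ and $\bu$ with probability at most $e^{3/4}\delta/3\le\delta$. Otherwise \eqref{eq:net} gives $\|\sum_{j\le n}\bxi_j(\bv_n)\|\le4BD\sqrt{aMn}$. The definitions of $\EW{n+1}$ and $\bv_n$ imply
\[
 \Big(\sum_{j\le n}A_j+\lambda_nI_d\Big)(\bv_n-\EW{n+1})=\sum_{j\le n}\bxi_j(\bv_n).
\]
The matrix on the left dominates $\gamma nI_d$. So the left side of \eqref{eq:fluctuation} is at most $\sqrt a\cdot4BD\sqrt{aMn}/(\gamma n)=R\sqrt{M/n}$, as claimed.

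\runin{Step 3: conclusion.}
The first forecast is $\mathbf 0$ and contributes at most $B^2$ to $H_t^{EW}$. Steps~1 and~2 thus show that, with probability at least $1-3\delta$, for all $t\le\tau^*$,
\begin{equation}
 \label{eq:H}
 H_t^{EW}\le B^2+\frac{\lambda R^2}{2a\eta_t}+2MR^2(1+\log\tau^*)\le\frac{\lambda R^2}{2\|\oA_1\|\eta_t}+2MR^2\log(\tau^*/\delta).
\end{equation}
Here we used $B^2\le MR^2$ and $\log(1/\delta)\ge3/2$. Now apply Lemma~\ref{lem:excess} with $\eps=1$, taking $\sigma=1$ for exponential weighting and $\sigma=-1$ for fixed share:
\[
 \widehat L^{EW}_{1:t}-L_t^\star\le H_t^{EW}+\tfrac32MR^2\log(1/\delta),\qquad
 L_t^\star-\widehat L^{FS}_{1:t}\le\tfrac32MR^2\log(1/\delta).
\]
This excludes a further event of probability at most $2\delta$. Add the two inequalities and use \eqref{eq:H}. \qed

\subsection{Proof of Theorem~\ref{th:post}}

\runin{Step 1: upper bound for fixed share.}
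Work on $\cE$ and put $\by_j=A_j^{-1/2}\bb_j$. By Lemma~\ref{lem:ball}, $\|\by_j\|^2\le\|\bb_j\|^2/\gamma\le BDR$, and $\|A_j^{1/2}\bth\|^2\le BDR^2$ for $\bth\in\cB$. As $R\ge8$,
\[
 \|A_j^{1/2}\bth-\by_j\|^2\le BDR^2(1+R^{-1/2})^2\le2BDR^2\le1/\eta_j\qquad\text{for all }\bth\in\cB.
\]
Thus \eqref{eq:pathwise} holds. Apply Theorem~\ref{th:regret} to the intervals $\{1,\dots,\tau^*\}$ and $\{\tau^*+1,\dots,t\}$, with the comparators $\bth_1^\star,\bth_T^\star\in\cB$. Since $\alpha(1-\alpha)^{t-2}\ge1/(eT)$ and $\|A_j\|\le\gamma R$, we obtain
\begin{align*}
 \widehat L^{FS}_{1:t}-L_t^\star&\le\frac{1+\log T}{\eta_t}+\frac{\lambda R^2}{4a\eta_t}\\
 &\quad+\frac d{2\eta_t}\log\Big(1+\frac{\gamma R\eta_t\tau^*}\lambda\Big)+\frac d{2\eta_t}\log\Big(1+\frac{\gamma R\eta_t(t-\tau^*)}\lambda\Big).
\end{align*}

\runin{Step 2: lower bound for exponential weighting.}
We have $H_t^{EW}\ge Q_t$. So Lemma~\ref{lem:excess} with $\sigma=-1$ shows that on $\cE$, outside an event of probability at most $\delta$,
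\[
 \widehat L^{EW}_{1:t}-L_t^\star\ge\frac{1-\eps}2\,Q_t-\frac{3MR^2}{2\eps}\log\frac1\delta\qquad\text{for all }\tau^*<t\le T.
\]
Subtracting the bound of Step~1 gives \eqref{eq:post}. \qed

\subsection{Proofs of the Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
For $\bu\in\cU$ and $t\le N$, Assumption~\ref{as} and Markov's inequality show that each of the events $\bu^\top A_t\bu>BDa$ and $\bu^\top\bb_t>BD\sqrt a$ has probability at most $2e^{-D}$. Let $\cE$ be the event that none of them occurs, so $\p(\cE)\ge1-4\delta/3$. On $\cE$, the bounds on $\|A_t\|$ and $\|\bb_t\|$ follow from \eqref{eq:net}. By \eqref{eq:ridge} and $A_j\succeq\gamma I_d$,
\[
 \|\widehat\bth_{s:t-1}(\eta_t)\|\le\max_{j\le N}\|\bb_j\|/\gamma\le R/(2\sqrt a).
\]
Both forecasts are convex combinations of these vectors, by \eqref{eq:mixture}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
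Let $\phi(x)=e^x-1-x$. This function is convex, and its power series shows that $\phi(x)\le\phi(y)$ whenever $|x|\le y$. The series also gives $\phi(sx)\le s^2\phi(x)$ and $\phi(x)\le x(e^x-1)/2$ for $x\ge0$ and $s\in[0,1]$.

Write $\bu=\|\bu\|_{\oA_t}\bu_0$ and $\bv=\|\bv\|_{\oA_t}\bv_0$ with $\|\bu_0\|_{\oA_t}=\|\bv_0\|_{\oA_t}=1$, and put
\[
 Y=\tfrac12\big(\bu_0^\top A_t\bu_0+\bv_0^\top A_t\bv_0\big)\ge|\bu_0^\top A_t\bv_0|,\qquad Y'=|\bu_0^\top\bb_t|.
\]
Then $\E Y=1$, and Assumption~\ref{as} gives $\E e^{Y/B}\le2$ and $\E\phi(Y'/B)\le1$. Apply Jensen's inequality under the probability measure $Y\,\dd\p$ to the concave power $2B/M\le1$, and then use $Y\le Be^{Y/(2B)}$:
\[
 \E\big[Ye^{Y/M}\big]\le\big(\E\big[Ye^{Y/(2B)}\big]\big)^{2B/M}\le(2B)^{2B/M}=e.
\]
It follows that $\E\phi(Y/M)\le(e-1)/(2M)\le1/M$.

The variable $\zeta=\bu^\top(A_t\bv-\bb_t)$ satisfies $|\zeta|\le\frac12(sY/M+s'Y'/B)$, where $s=2Mr\|\bu\|_{\oA_t}\le1$ and $s'=2B\|\bu\|_{\oA_t}\le1$. By $\log x\le x-1$ and the properties of $\phi$,
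\[
 \log\E e^{\zeta-\E\zeta}\le\E\phi(\zeta)\le\tfrac12\big(s^2/M+s'^2\big)=2(Mr^2+B^2)\|\bu\|_{\oA_t}^2\le3Mr^2\|\bu\|_{\oA_t}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
Replace $\bth_j$ by $\bth_j^\star$ whenever $\bth_j\notin\cB$. This changes nothing on $\cE$, and $\bth_j$ remains a function of $\bX_1,\dots,\bX_{j-1}$. Put $\bh_j=\bth_j-\bth_j^\star$ and $\bw_j=(\bth_j+\bth_j^\star)/2$, so that $\|\bh_j\|_{\oA_j}\le R$ and $\|\bw_j\|_{\oA_j}\le R/2$. Since $\ell_j$ is quadratic,
\[
 \ell_j(\bth_j)-\ell_j(\bth_j^\star)=\bh_j^\top(A_j\bw_j-\bb_j)=\tfrac12\|\bh_j\|_{\oA_j}^2+\bh_j^\top\bxi_j(\bw_j).
\]
Let $c=2\eps/(3MR^2)$. Conditionally on the past, Lemma~\ref{lem:mgf} applies with $r=R/2$ and $\bu=\sigma c\bh_j$, because $2Mr\|\bu\|_{\oA_j}\le2\eps/3$. As $3Mr^2c^2=c\eps/2$, the process
\[
 \exp\Big\{c\sum_{j\le t}\Big(\sigma\bh_j^\top\bxi_j(\bw_j)-\frac\eps2\|\bh_j\|_{\oA_j}^2\Big)\Big\},\qquad 0\le t\le N,
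\]
is a non-negative supermartingale starting at $1$. By the inequality of \citet{ville39}, such a process ever exceeds $1/\delta$ with probability at most $\delta$. Taking logarithms and dividing by $c$ finishes the proof.
\end{proof}

\section{Counterexamples to the Printed Post-change Bound}
\label{app:examples}

In both examples $d=1$, $\delta=1/100$, $\alpha=1/T$, and the learning rate $\eta$ is constant in time. Apply Lemma~\ref{lem:excess} to both forecasters with $N=T$ and $\eps=1/2$. Then use \eqref{eq:H}, noting that $R$ increases with $N$. With probability at least $1-7\delta$, the event $\cE$ occurs and
\begin{equation}
 \label{eq:upper}
 \widehat S_T\le\frac34Q_T-\frac14H_T^{FS}+\frac{\lambda R^2}{2\|\oA_1\|\eta}+8MR^2\log(T/\delta).
\end{equation}

\subsection{The Leading Coefficient}
\label{app:coefficient}

Take $\Psi(x)=-x^2/2$, $\gamma=\lambda=1$, $\mathsf p=\cN(0,1)$, $\mathsf q=\cN(0,3)$ and $\eta=(\log T)^{-4}$, and let $T=2\tau^*\to\infty$. Then $A_t=1+X_t^2$ and $b_t=1$. Hence $B$ is a constant, $R=\cO(\log T)$, and both \eqref{eq:rate} and \eqref{eq:printed} hold for large $T$. All remainder terms, in \eqref{eq:upper} and in MP's bound, are polylogarithmic in $T$.

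We have $\oA_t=2$ before the change and $\oA_t=4$ after it. Thus $\theta_T^\star=1/4$ and $\sum_{j\le n}\oA_j\le3n$ for $n\le T$. By Kolmogorov's maximal inequality,
\[
 \widehat\theta^{EW}_{n+1}=\frac n{\sum_{j\le n}A_j+1/\eta}\ge\frac13-o_\p(1)\qquad\text{uniformly in }\tau^*\le n<T.
\]
Therefore $Q_T\ge(1/72-o_\p(1))T$, and \eqref{eq:upper} contradicts a lower bound with coefficient $1$. Using a small $\eps$ instead of $1/2$ in \eqref{eq:upper} excludes any fixed coefficient above $1/2$.

\subsection{The Condition on the Learning Rates}
\label{app:rate}

Let $k$ be a large integer. Let $U$ be uniform on $[\sqrt k,2\sqrt k]$ with probability $1/k$ and uniform on $[0,1]$ otherwise. Let $\mathsf p$ and $\mathsf q$ be the densities of $U/k$ and $-U/k$, and take
\[
 \Psi(x)=-\sqrt k\,x^2/2,\qquad\gamma=1/k,\qquad\lambda=k^{-3},\qquad\eta=k^{-3}\log^2k,\qquad T=\tau^*+1=k^4.
\]
Then $A_t=(1+U_t^2)/k$, $b_t=\sqrt k$ and $3\le k\oA_t\le4$, and we may take $B=3k$. Our radius $R$ has order $k\log k$, and the printed one has order $k^{3/2}\log k$. With either radius, \eqref{eq:printed} holds for large $k$ and all remainder terms are $\cO(k^4\log^4k)$.

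In the variable $z=k^{-3/2}\theta$ the prior is standard normal, the population minimizer is at least $1/4$, and
\[
 f(z):=e^{-\eta\ell_t(\theta)}=\exp\big\{-(A_tz^2/2-z/k)\log^2k\big\}.
\]
Consider a round $t<T$ with $U_t\ge\sqrt k$, so that $1\le A_t\le5$. Since $\nu_t\ge\alpha\pi$, we have $\int f\,\dd\nu_t\ge k^{-4}(1+5\log^2k)^{-1/2}$. On the other hand, $zf(z)\le e^{-(\log^2k)/256}$ for all $z\ge1/8$ when $k$ is large. In the variable $z$, the next fixed share forecast is therefore
\[
 (1-\alpha)\frac{\int zf\,\dd\nu_t}{\int f\,\dd\nu_t}\le\frac18+o(1),
\]
uniformly over the past. It contributes at least $3k^2(1/8-o(1))^2\ge k^2/25$ to $H_T^{FS}$.

There are $(1+o_\p(1))k^3$ such rounds, while $Q_T\le R^2$ on $\cE$. So \eqref{eq:upper} gives $\widehat S_T\le-k^5/200$ with probability at least $1-7\delta-o(1)$. The printed bound, even with its term $Q_T$ deleted, would give $\widehat S_T\ge-\cO(k^4\log^4k)$ with probability at least $1-8\delta$, a contradiction. In this example \eqref{eq:rate} fails only by a factor of order $\log^5k$.

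\end{document}
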